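\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\kl}{kl}

\title{Exactly Feasible Subgradient Methods for Nonlinear Packing Constraints with Large Subgradient Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a non-smooth convex functional $f$, with subgradients bounded by $M_f$ on a Euclidean ball of radius $R$, under packing constraints $G_j(|x|)\le1$. Each $G_j$ is non-negative, convex, zero at the origin and $q$-concave, that is, concave in the variables $|x_i|^q$. Weighted $\ell_1$-constraints correspond to $q=1$. A deterministic method is constructed which returns an exactly feasible $\varepsilon$-solution after $O(M_f^2R^2/\varepsilon^2)$ subgradients of $f$ and $\widetilde O(qM_fR/\varepsilon)$ first-order evaluations of the constraints. The size of the constraint subgradients enters only under the logarithms. It does not enter at all for weighted $\ell_1$-constraints, or when the extent of the feasible set along each axis is known. In high dimension, and for $q$ at least polylogarithmic in $M_fR/\varepsilon$, the second estimate is shown to be optimal up to logarithmic factors, even for randomized methods that know $f$. A version of the method for quasi-convex H\"older-continuous objectives is also given.
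\end{abstract}

\section{Introduction}

Large non-smooth convex problems with a functional constraint $g(x)\le0$ are commonly solved by subgradient and Mirror Descent schemes that switch between the objective and the constraint \cite{Polyak,NY,Bayandina}. To reach accuracy $\varepsilon$ in both, these schemes make $O(\max\{M_f,M_g\}^2R^2/\varepsilon^2)$ steps, where $M_f$ and $M_g$ are the Lipschitz constants and $R$ bounds the distance to a solution. A constraint with large subgradients therefore makes them slow.

Stonyakin, Stepanov, Gasnikov and Titov \cite{Source} addressed this difficulty by normalizing the non-productive step. Their method stops after $O(R^2/\delta^2)$ steps, whatever $M_g$ is, at a point with $f-f^*\le M_f\delta$ and $g\le M_g\delta$. Thus $M_g$ moves from the running time to the constraint violation. In their Fermat--Torricelli--Steiner and covering ball examples the constraints are $\sum_i\alpha_{ji}|x_i|\le1$ with $M_g>10^4$, so the permitted violation is large. Radial methods \cite{Renegar} return feasible points, but pay for this through the radius of an inscribed ball, which for such constraints is of order $1/M_g$. The question remains for which constraints one can have both a feasible answer and a cost that is insensitive to $M_g$.

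For linear objectives and non-negative linear constraints this property is called width independence. It has been studied since \cite{LN}, see \cite{Young,AO}. Recently Diakonikolas and Kornowski \cite{DK} solved packing and covering linear programs in $\widetilde O(1/\varepsilon)$ parallel iterations and gave a nearly matching lower bound (the tilde hides logarithmic factors). Width-independent methods are also known for special nonlinear objectives, such as separable fairness utilities \cite{DFO}. A general non-smooth objective can be minimized with $O(1/\varepsilon)$ projections onto the feasible set, or with $O(1/\varepsilon^2)$ linear minimizations over it \cite{TJNO}. Solving each of these linear programs separately would take about $\varepsilon^{-3}$ matrix-vector products in total.

In this paper both the objective and the constraints are nonlinear and are given by first-order oracles. The norm is Euclidean, and the constraints have the form $G_j(|x|)\le1$ with non-negative, convex, $q$-concave $G_j$ vanishing at the origin. For this class the following results are obtained.

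-- A convex Lipschitz objective is minimized to accuracy $\varepsilon$, with an exactly feasible answer, using $O(M_f^2R^2/\varepsilon^2)$ subgradients of $f$ and $\widetilde O(qM_fR/\varepsilon)$ calls to the constraints (Theorem~\ref{th_main}). The first number is the same as without constraints. The second depends on $M_g$ at most polylogarithmically.

-- For weighted $\ell_1$-constraints the method needs $\widetilde O(M_fR/\varepsilon)$ matrix-vector products, with no dependence on the weights (Corollary~\ref{cor_lin}). In terms of $\varepsilon$, this is the cost of a single packing linear program.

-- A switching version handles quasi-convex H\"older-continuous objectives (Theorem~\ref{th_quasi}).

-- In high dimension, and for $q$ at least polylogarithmic in $M_fR/\varepsilon$, every method needs $\widetilde\Omega(qM_fR/\varepsilon)$ calls to the constraint (Theorem~\ref{th_low}). This holds even if the method is randomized, knows $f$, and is only required to achieve $G(|x|)\le2$. In this range, therefore, the cost of the constraint is governed by $q$ and not by the size of its subgradients.

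The construction uses several known ideas. The outer loop modifies the Douglas--Rachford splitting \cite{LM}, with many subgradient steps per stage as in \cite{Lan,TJNO}, and with virtual queues for the constraints \cite{Neely}. A prox function whose weights depend on the dual variables was used by Sherman \cite{Sherman}, see also \cite{BSW}. The inner loop is a multiplicative iteration of Blahut--Arimoto type \cite{Arimoto}, and its analysis combines a Kullback--Leibler potential with descent of the objective, as in \cite{AO}. The lower bound hides a chain of linear forms as in \cite{Nem94} and smooths their maximum locally as in \cite{GN}. The new step in the upper bound is a coupling that replaces each projection by a problem whose condition number is $q$ times a polylogarithm, and still keeps the rate of the splitting.

\section{Problem Statement and Basic Properties of the Constraints}

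Throughout, $\|\cdot\|$ is the Euclidean norm on $\R^n$. Products, powers, absolute values, signs, minima, positive parts $(\cdot)_+$ and inequalities of vectors are understood coordinatewise.

Let $q\ge1$. A continuous functional $G:\R^n_+\to\R_+$ is called \emph{$q$-concave} if $v\mapsto G(v^{1/q})$ is concave. For lattice norms this is the classical $q$-concavity with constant one \cite{LT}. Let $G_1,\dots,G_m$ be convex and $q$-concave, with $G_j(0)=0$. We consider the problem
\begin{equation}\label{problem}
\begin{gathered}
f(x)\to\min_{x\in X},\qquad X=\{x\in\R^n:\ \|x\|\le R,\ g(x)\le0\},\\
g(x)=\max_{1\le j\le m}G_j(|x|)-1 .
\end{gathered}
\end{equation}
We denote a solution by $x_*$ and put $f^*=f(x_*)$. Except in Section~\ref{sec_quasi}, $f$ is convex on the ball $\|x\|\le R$, and at each point of this ball a subgradient with $\|\nabla f(x)\|\le M_f$ is available.

\begin{example}
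The following functionals of $|x|$ are admissible, with arbitrary non-negative coefficients:
\begin{itemize}
\item $\sum_i\alpha_i|x_i|$, with $q=1$;
\item weighted sums of Euclidean norms of possibly overlapping groups of coordinates, with $q=2$;
\item weighted $\ell_r$-norms, where $1\le r\le q$;
\item convex polynomials in $|x|$ of degree at most $q$ without constant term.
\end{itemize}
The class is closed under non-negative linear combinations and under rescaling of each coordinate. So a bound on $q$ places no restriction on the size of the subgradients.
\end{example}

One \emph{call to the constraints} at a point $z>0$ returns the values $G_j(z)$, and then the vector $\sum_jy_j\nabla G_j(z)$ for one choice of weights $y\ge0$. For $m=1$ this is the usual first-order oracle. For $G_j(z)=(Az)_j$ it is one product with $A$ and one with $A^T$.

We also need rough scales of the coordinates. Let $e_i$ be the standard basis vectors. Assume that numbers $b_i\in(0,R]$ and $\kappa\ge1$ are known such that
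\begin{equation}\label{scales}
|x|\le b\quad\forall x\in X,\qquad \kappa^{-1}b_ie_i\in X\quad(i=1,\dots,n).
\end{equation}
Only $\ln\kappa$ will appear in the estimates. If the extent of $X$ along each axis is known, then $\kappa=1$. If we only know that $g$ is $M_g$-Lipschitz, we can take $b_i=R$ and $\kappa=\max\{1,M_gR\}$.

\begin{lemma}\label{lem_class}
Let $G$ be convex and $q$-concave. Then $G$ is non-decreasing in each variable, it is differentiable at every $z>0$, and
\begin{equation}\label{majorant}
G(u)\le G(z)+\frac1q\sum_i\partial_iG(z)\,z_i\Big(\Big(\frac{u_i}{z_i}\Big)^q-1\Big)\qquad\forall u\ge0 .
\end{equation}
For $a\ge0$ and $L\ge1$, the functional $(a+G)^L$ is convex and $qL$-concave.
\end{lemma}

\begin{proof}
The continuous concave function $G(v^{1/q})$ is the infimum of its affine majorants on $\R^n_+$. It is non-negative, so all coefficients of these majorants are non-negative. Hence $G$ is non-decreasing. Moreover, $(a+G(v^{1/(qL)}))^L$ is an infimum of functions $(p_0+\sum_ip_iv_i^{1/L})^L$ with $p_0,\dots,p_n\ge0$, and these are concave by the reverse Minkowski inequality. Convexity of $(a+G)^L$ is clear.

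A supergradient $p$ of $G(v^{1/q})$ at $v=z^q$ gives $G(u)\le G(z)+\sum_ip_i(u_i^q-z_i^q)$. A convex function that is touched from above at an interior point by a smooth function is differentiable there and has the same gradient. So $\partial_iG(z)=qp_iz_i^{q-1}$, and \eqref{majorant} follows.
\end{proof}

In particular, $g$ and $X$ are convex, and $x\in X$, $|y|\le|x|$ imply $y\in X$.

\section{The Method: Subgradient Steps and Multiplicative Corrections}

Rescaling $x$ and $f$ changes neither $q$ nor $\kappa$. So in the algorithms and the proofs of this section we assume $R=M_f=1$; then $b_i\le1$. Let $\Proj$ be the projection onto the unit ball. For $\|y\|\le1$, $h>0$ and $x^+=\Proj(x-hp)$ we have the standard inequality
\begin{equation}\label{step}
h\ip{p}{x-y}\le\tfrac12\|x-y\|^2-\tfrac12\|x^+-y\|^2+\tfrac{h^2}2\|p\|^2 .
\end{equation}

Fix an integer $T\ge4$, the number of stages, and put
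\[
N=11T,\quad L=\lceil\log_2(4mn\kappa T)\rceil,\quad D=qL,\quad Z=\{z:\ 2^{-L}b\le z\le b\}.
\]
Note that $L\ge4$. We use the scalar prox functions $d_i(\tau)=\frac{L}{L+1}\,\tau\,(\tau/b_i)^{1/L}$. For $2^{-L}b_i\le\tau\le b_i$ they satisfy
\begin{equation}\label{dprop}
0\le d_i(\tau)\le\tau,\qquad \tfrac12\le d_i'(\tau)\le1,\qquad d_i''(\tau)\ge\frac1{2L\tau}.
\end{equation}
By $d(z)$ and $d'(z)$ we denote the vectors with coordinates $d_i(z_i)$ and $d_i'(z_i)$.

The gradients of the constraints are used only in the following auxiliary problem. Given $\lambda\in\R^m_+$ and $c,\zeta\in\R^n$ with $0<c\le\zeta\le3c$, minimize over $Z$ the functional
\begin{equation}\label{aux}
\begin{gathered}
F(z)=\Psi(z)-\ip{\zeta}{z},\qquad \Psi(z)=P_\lambda(z)+\sum_i\psi_i(z_i),\\
P_\lambda(z)=\sum_j\Big(\frac{\lambda_j+G_j(z)}2\Big)^L,
\end{gathered}
\end{equation}
where $\psi_i(0)=0$ and
\begin{equation}\label{psi}
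\psi_i'(\tau)=\big(c_i+d_i(\tau)\big)d_i'(\tau)+d_i(\tau)+\tau .
\end{equation}
The function $\psi_i$ is the sum of $c_id_i$ and of positive multiples of powers of $\tau$ with exponents in $[2,3]$. By Lemma~\ref{lem_class}, $\Psi$ is therefore convex and $D$-concave, and $\Psi(z)-\sum_ic_id_i(z_i)$ is convex. The gradient $\nabla\Psi(z)$ is positive on $Z$ and costs one call to the constraints.

\begin{algorithm}[ht]
\caption{Multiplicative steps for the auxiliary problem}
\label{alg_in}
\begin{algorithmic}[1]
\REQUIRE $\lambda\ge0$, $0<c\le\zeta\le3c$
\STATE $z\leftarrow2^{-L}b$
\FOR{$k=1,\dots,\lceil49qL^4\rceil$}
\STATE $\tilde z_i\leftarrow z_i\,\big(\zeta_i/\partial_i\Psi(z)\big)^{1/(D-1)}$ for all $i$
\STATE $z\leftarrow\min\{b,\max\{2^{-L}b,\tilde z\}\}$
\ENDFOR
\ENSURE $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_in}
The output of Algorithm~\ref{alg_in} satisfies
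\[
F(z)-\min_ZF\le2^{-5L}\ip{\zeta}{b}.
\]
\end{lemma}

\begin{proof}
Let $z^*$ minimize $F$ on $Z$. With $\kl(u,v)=u\ln(u/v)-u+v$, put
\[
\Delta(z)=F(z)-F(z^*),\qquad V(z)=\sum_i\zeta_i\kl(z_i^*,z_i),\qquad h=\frac1{D-1}.
\]

1) Consider one step $z\mapsto z^+$. Let $r_i=z_i^+/z_i$, $\pi_i=\partial_i\Psi(z)/\zeta_i$ and $\pi_i'=r_i^{1-D}$. Since $\ln(1/r_i)=h\ln\pi_i'\le h(\pi_i'-1)$,
\[
V(z^+)-V(z)\le\sum_i\zeta_i\big[h(\pi_i'-1)z_i^*+z_i^+-z_i\big].
\]
Inequality \eqref{majorant} for $\Psi$, together with $(1+h)/D=h$, gives
\[
(1+h)\big(\Delta(z^+)-\Delta(z)\big)\le\sum_i\zeta_i\big[h\pi_iz_i(r_i^D-1)-(1+h)(z_i^+-z_i)\big].
\]
As $z_i^+=\pi_i'z_ir_i^D$, the sum of the two right-hand sides equals
\[
h\sum_i\zeta_i(\pi_i-1)(z_i^*-z_i)+h\sum_i\zeta_i(\pi_i-\pi_i')(z_ir_i^D-z_i^*).
\]
The first sum is $\ip{\nabla F(z)}{z^*-z}\le-\Delta(z)$. Every term of the second sum is non-positive. Indeed, $\pi_i=\pi_i'$ if coordinate $i$ was not clipped. If it was clipped at the lower bound, then $\pi_i>\pi_i'$ and $z_ir_i^D\le z_i^+\le z_i^*$. At the upper bound all these inequalities are reversed. Thus
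\begin{equation}\label{onestep}
V(z^+)+(1+h)\Delta(z^+)\le V(z)+\Delta(z).
\end{equation}

2) Optimality of $z^*$, convexity of $\Psi-\sum_ic_id_i$ and \eqref{dprop} give $\Delta(z)\ge\frac1{2L}\sum_ic_i\kl(z_i,z_i^*)$ for $z\in Z$. Write $z_i^*=z_ie^y$, so that $|y|\le L\ln2$. Then
\[
\kl(z_i^*,z_i)=z_i\int_0^y\tau e^\tau d\tau,\qquad \kl(z_i,z_i^*)=z_i\int_0^y(e^\tau-1)\,d\tau .
\]
The integrands have the same sign, and their ratio is at most $1+|\tau|\le L$. Since $\zeta\le3c$, we get $V\le6L^2\Delta$ on $Z$.

3) Put $W=V+\Delta\le7L^2\Delta$. By \eqref{onestep}, each step divides $W$ by at least $1+1/(7qL^3)\ge2^{1/(7qL^3)}$. So the algorithm divides it by at least $2^{7L}$. At the initial point $\Delta\le\ip{\zeta}{b}$, because $\Psi$ is non-decreasing. It remains to use $7L^2\le2^{2L}$.
\end{proof}

We now turn to the main method, Algorithm~\ref{alg_main}. It maintains vectors $z^t$ that nearly satisfy the constraints on average; their accumulated violations are stored in $\lambda^t$. In the steps for $x$, the subgradient of $g$ is replaced by a vector $s^k$ of prices, whose norm will be shown to stay bounded by an absolute constant. The answer after $t$ stages is the average of the points $x^k$, truncated to a feasible box:
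\begin{equation}\label{output}
\bar x^t=\frac1{tN}\sum_{k<tN}x^k,\quad
\hat z^t=\frac{z^1+\dots+z^t}{t+\max_j\lambda_j^t},\quad
\hat x^t=\sign(\bar x^t)\min\{|\bar x^t|,\hat z^t\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Subgradient method with bounded prices}
\label{alg_main}
\begin{algorithmic}[1]
\REQUIRE $T$, $q$, $b$, $\kappa$
\STATE $x^0=0$, $c^0=z^0=2^{-L}b$, $w^0=\beta^0=z^0+d(z^0)$, $\lambda^0=0$
\FOR{$t=1,\dots,T$}
\FOR{$k\in I_t=\{(t-1)N,\dots,tN-1\}$}
\STATE $s^k=(|x^k|-w^{t-1})_+$
\STATE $x^{k+1}=\Proj\big(x^k-\frac1N(\nabla f(x^k)+s^k\sign x^k)\big)$
\ENDFOR
\STATE $\bar s^t=\frac1N\sum_{k\in I_t}s^k$
\STATE $c^t=\bar s^t+z^{t-1}+d(z^{t-1})$, \quad $\zeta^t=c^t+\beta^{t-1}d'(z^{t-1})$
\STATE $z^t=$ output of Algorithm~\ref{alg_in} for $\lambda^{t-1}$, $c^t$, $\zeta^t$
\STATE $\beta^t=c^t+d(z^t)$, \quad $w^t=2z^t-c^t+d(z^t)$
\STATE $\lambda_j^t=(\lambda_j^{t-1}+G_j(z^t)-1)_+$ for all $j$
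\ENDFOR
\ENSURE $\hat x^T$ from \eqref{output}
\end{algorithmic}
\end{algorithm}

If $d$ were zero and $P_\lambda$ were the indicator of the constraint set, then $z^t$ would be a projection of $c^t$, and the outer loop would be a Douglas--Rachford iteration. The terms $c_id_i$ make the auxiliary problem well conditioned. The other occurrences of $d$ compensate for the change of the weights $c_i$ between stages.

\begin{theorem}\label{th_main}
Let $f$ be convex with $\|\nabla f\|\le M_f$ on the Euclidean ball of radius $R$. Let the $G_j$ be convex and $q$-concave with $G_j(0)=0$, and let \eqref{scales} hold. For $0<\varepsilon\le M_fR$ take $T=\lceil32M_fR/\varepsilon\rceil$. Then the output $\hat x$ of Algorithm~\ref{alg_main} satisfies
\[
\hat x\in X,\qquad f(\hat x)-f^*\le\varepsilon .
\]
The algorithm uses $11T^2$ subgradients of $f$ and
\[
T\big(\lceil49qL^4\rceil+1\big)=O\Big(\frac{qM_fR}{\varepsilon}\,\ln^4\frac{2mn\kappa M_fR}{\varepsilon}\Big)
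\]
calls to the constraints.
\end{theorem}

The proof rests on the next lemma. It says that the prices act, on average, as an exact penalty, no matter how the points $x^k$ are chosen.

\begin{lemma}\label{lem_price}
Let $x^0,\dots,x^{TN-1}$ be arbitrary points of the unit ball, and let all other quantities be computed from them as in Algorithm~\ref{alg_main}. Then for $1\le t\le T$ we have $\hat x^t\in X$, and for every $u\in X\cap Z$
\begin{equation}\label{price}
\frac1N\sum_{k<tN}\ip{s^k}{|x^k|-u}\ \ge\ t\,\|\hat x^t-\bar x^t\|+\frac18\|c^t\|^2-16 .
\end{equation}
Moreover, $\|s^k\|\le1+\|c^{t-1}\|$ for $k\in I_t$.
\end{lemma}

\begin{proof}
1) \emph{Preliminary bounds.} Clearly $0<c^t\le\beta^t$. Since $-w^{t-1}\le c^{t-1}$, we have $0\le s^k\le|x^k|+c^{t-1}$ for $k\in I_t$. This gives the bound on $\|s^k\|$. It also gives $c_i^t\le c_i^{t-1}+3$, so that $c_i^t\le3T+1$.

Put $a^t=w^{t-1}+2\bar s^t$. Then $a^t\ge0$, because $w^{t-1}+s^k\ge|x^k|$. Also $a^t+\beta^{t-1}=2c^t$. Hence $\beta^{t-1}\le2c^t$ and $c^t\le\zeta^t\le3c^t$, as Algorithm~\ref{alg_in} requires.

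2) \emph{Accuracy of $z^t$.} Let $F$, $\psi_i$ and $P=P_{\lambda^{t-1}}$ be those of stage $t$. We claim that
\begin{equation}\label{vi}
\Gamma:=\ip{\psi'(z^t)-\zeta^t}{z^t-u}+P(z^t)-P(u)\le\frac1T .
\end{equation}
We have $\ip{\zeta^t}{b}\le12nT\le3\cdot2^L$, so Lemma~\ref{lem_in} gives $F(z^t)-\min_ZF\le3\cdot2^{-4L}$. On $[2^{-L}b_i,b_i]$ we have $\psi_i'\le c_i^t+3\le4T$ and $\psi_i''(\tau)\le2\psi_i'(\tau)/\tau$. Therefore $\sum_ib_i^2\max\psi_i''\le8nT2^L\le2\cdot2^{2L}$. By convexity of $P$, for $\theta\in(0,1]$
\[
-3\cdot2^{-4L}\le F\big(z^t+\theta(u-z^t)\big)-F(z^t)\le-\theta\,\Gamma+\theta^22^{2L}.
\]
The choice $\theta=2^{-3L}$ yields $\Gamma\le4\cdot2^{-L}\le1/T$.

3) \emph{The potential.} Let $l(z)=d(z)+d'(z)(u-z)$ and $\Pi(\lambda)=\sum_j\big(\frac{\lambda_j+1}2\big)^L$. Define
\[
E_t=\tfrac14\|w^t-u\|^2+\tfrac14\|\beta^t-u\|^2-\ip{\beta^t}{l(z^t)}+\Pi(\lambda^t).
\]
Fix one coordinate and omit its index. Write $z,\beta$ for the values at stage $t-1$, and $a,c,\zeta,z_+,\beta_+,w_+$ for the values at stage $t$. Put $a_+=c-d(z_+)$. Since $w_+=2z_+-a_+$,
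\[
\tfrac14(w_+-u)^2=\tfrac14(a_+-u)^2+(z_+-a_+)(z_+-u).
\]
The pairs $(a_+,\beta_+)$ and $(a,\beta)$ both have mean $c$, so
\[
\tfrac14(a_+-u)^2+\tfrac14(\beta_+-u)^2=\tfrac14(a-u)^2+\tfrac14(\beta-u)^2+\tfrac12d(z_+)^2-\tfrac12(\beta-c)^2 .
\]
Convexity of $d$ gives $l(z)\le d(z_+)+d'(z)(u-z_+)$. As $\beta\ge0$,
\[
\beta l(z)-\beta_+l(z_+)\le(\beta-\beta_+)d(z_+)+\big(\beta_+d'(z_+)-\beta d'(z)\big)(z_+-u).
\]
We add these three relations. By \eqref{psi}, the coefficient of $z_+-u$ is $\psi'(z_+)-\zeta$. The remaining extra terms give
\[
\tfrac12d(z_+)^2-\tfrac12(\beta-c)^2+(\beta-\beta_+)d(z_+)=-\tfrac12(\beta-\beta_+)^2\le0 .
\]
Further, $\lambda_j^t+1=\max\{\lambda_j^{t-1}+G_j(z^t),1\}$ and $G_j(u)\le1$. Hence
\[
\Pi(\lambda^t)-\Pi(\lambda^{t-1})\le P(z^t)-P(u)+m2^{-L}.
\]
Summing over the coordinates, and using \eqref{vi} and $m2^{-L}\le1/(4T)$, we get
\[
E_t-E_{t-1}\le\tfrac14\|a^t-u\|^2-\tfrac14\|w^{t-1}-u\|^2+\frac5{4T}
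=\ip{\bar s^t}{w^{t-1}+\bar s^t-u}+\frac5{4T}.
\]
The definition of $s^k$ implies $\ip{s^k}{w^{t-1}+s^k-u}=\ip{s^k}{|x^k|-u}$. So by Jensen's inequality
\begin{equation}\label{energy}
E_t-E_{t-1}\le\frac1N\sum_{k\in I_t}\ip{s^k}{|x^k|-u}+\frac5{4T}.
\end{equation}

4) \emph{Values of the potential.} We have $0\le w^0=\beta^0\le2u$ and $l(z^0)\ge0$. Thus $E_0\le\frac12\|u\|^2+m2^{-L}\le\frac34$.

Let $\Lambda=\max_j\lambda_j^t$. If $\Lambda\ge1$, then $\Pi(\lambda^t)\ge\big(\frac{\Lambda+1}2\big)^2\ge\Lambda$. So in all cases $\Pi(\lambda^t)\ge\Lambda-1$. Also $l(z^t)\le d(u)\le u$ and $\|u\|\le1$. Therefore
\[
E_t\ge\tfrac14\|\beta^t\|^2-\tfrac32\|\beta^t\|+\Lambda-1\ge\tfrac18\|\beta^t\|^2+\|\beta^t\|+\Lambda-\tfrac{27}2 .
\]
We sum \eqref{energy} over the stages and use $\|\beta^t\|\ge\|c^t\|$. It follows that the left-hand side of \eqref{price} is at least $\frac18\|c^t\|^2+\|c^t\|+\Lambda-16$.

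5) \emph{The output.} The update of $\lambda$ gives $\sum_{\tau=1}^tG_j(z^\tau)\le t+\Lambda$. By convexity and $G_j(0)=0$ we get $G_j(\hat z^t)\le1$. Since $|\hat x^t|\le\hat z^t$ and $\|\hat x^t\|\le\|\bar x^t\|\le1$, we have $\hat x^t\in X$. Finally,
\[
\frac1N\sum_{k\in I_\tau}|x^k|\le w^{\tau-1}+\bar s^\tau=c^\tau-c^{\tau-1}+z^{\tau-1}.
\]
Summing over $\tau\le t$ and using $c^0=z^0$, we obtain $t|\bar x^t|\le c^t+(t+\Lambda)\hat z^t$. Hence
\[
|\hat x^t-\bar x^t|=(|\bar x^t|-\hat z^t)_+\le\frac{c^t+\Lambda|\bar x^t|}{t+\Lambda}.
\]
So $t\|\hat x^t-\bar x^t\|\le\|c^t\|+\Lambda$, and \eqref{price} follows from step 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
By \eqref{scales} and convexity, $b/(n\kappa)\in X$. So the point
\[
u=\Big(1-\frac1{4T}\Big)|x_*|+\frac1{4T}\cdot\frac b{n\kappa}
\]
belongs to $X\cap Z$. Give its coordinates the signs of $x_*$, choosing plus where $x_*$ vanishes. We obtain a point $\tilde x$ with
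\begin{equation}\label{comparator}
|\tilde x|=u,\qquad\|\tilde x-x_*\|\le\frac1{2T}.
\end{equation}
Note that $\ip{s^k\sign x^k}{x^k-\tilde x}\ge\ip{s^k}{|x^k|-u}$. Summing \eqref{step} with $y=\tilde x$ over $t$ stages, we get
\[
\frac1N\sum_{k<tN}\Big(f(x^k)-f(\tilde x)+\ip{s^k}{|x^k|-u}\Big)\le\frac12+\frac1{2N}\sum_{\tau=0}^{t-1}(2+\|c^\tau\|)^2 .
\]
Here $\frac1N\sum_{k<tN}f(x^k)\ge tf(\bar x^t)\ge tf(\hat x^t)-t\|\hat x^t-\bar x^t\|$, and $tf(\tilde x)\le tf^*+\frac12$. By \eqref{price},
\begin{equation}\label{final}
t\big(f(\hat x^t)-f^*\big)+\frac18\|c^t\|^2\le17+\frac1{22T}\sum_{\tau=0}^{t-1}(2+\|c^\tau\|)^2 .
\end{equation}
The first term is non-negative, because $\hat x^t\in X$. We have $\|c^0\|\le1$. If $\|c^\tau\|\le16$ for all $\tau<t$, then the right-hand side of \eqref{final} is at most $17+324/22<32$, and so $\|c^t\|\le16$. By induction this holds for all $t\le T$. Now \eqref{final} gives $f(\hat x^T)-f^*\le32/T$. The numbers of oracle calls are read off the algorithms.
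\end{proof}

\begin{corollary}\label{cor_lin}
Let $f$ and $\varepsilon$ be as in Theorem~\ref{th_main}, and let the constraints be $\sum_i\alpha_{ji}|x_i|\le1$ with an arbitrary non-negative matrix $A=(\alpha_{ji})$. Then a point $\hat x\in X$ with $f(\hat x)-f^*\le\varepsilon$ can be found using $O(M_f^2R^2/\varepsilon^2)$ subgradients of $f$ and
\[
O\Big(\frac{M_fR}{\varepsilon}\,\ln^4\frac{2mnM_fR}{\varepsilon}\Big)
\]
products of $A$ or $A^T$ with a vector.
\end{corollary}

\begin{proof}
One product gives the column sums of $A$. Condition \eqref{scales} holds with $b_i=\min\{R,\,m/\sum_j\alpha_{ji}\}$ and $\kappa=m$, where $b_i=R$ for a zero column. Apply Theorem~\ref{th_main} with $q=1$.
\end{proof}

This covers Examples 6.1 and 6.2 of \cite{Source}, with $M_f=R=1$.

\section{The Case of a Quasi-Convex Objective}\label{sec_quasi}

Let now $f:\R^n\to\R$ be quasi-convex, that is, let its sublevel sets be convex. Suppose that for some $\nu\in(0,1]$
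\begin{equation}\label{holder}
|f(x)-f(y)|\le M_\nu\|x-y\|^\nu\qquad\forall x,y\in\R^n .
\end{equation}
A call to the objective returns $f(x)$ and a unit normal $p(x)$ such that $\ip{p(x)}{y-x}\le0$ whenever $f(y)<f(x)$. Lemma~\ref{lem_price} holds for arbitrary points $x^k$, so it can be combined with the normalized steps of \cite{Nesterov,Source}.

\begin{theorem}\label{th_quasi}
Let $f$ be quasi-convex and satisfy \eqref{holder}, and let the constraints be as in Theorem~\ref{th_main}. For every integer $T\ge4$ one can find $\hat x\in X$ with
\[
f(\hat x)-f^*\le3M_\nu(32R/T)^\nu
\]
using $O(T^2\ln T)$ calls to the objective and $O(qTL^4\ln T)$ calls to the constraints, where $L=\lceil\log_2(4mn\kappa T)\rceil$.
\end{theorem}

\begin{proof}
We may assume $R=M_\nu=1$. For a given level $\phi$, replace the step for $x$ in Algorithm~\ref{alg_main} by the following rule.
\begin{itemize}
\item If $f(x)>\phi$, make the \emph{non-productive} step $x\leftarrow\Proj(x-p(x)/T)$.
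\item Otherwise record $x$ as the next point $x^k$, compute $s^k$, and make the \emph{productive} step $x\leftarrow\Proj(x-\frac1Ns^k\sign x)$.
\end{itemize}
A stage ends after $N$ productive steps. We abort the run if the number $J$ of non-productive steps exceeds $98T^2$. The run is called \emph{successful} if it is not aborted and $\|\hat x^T-\bar x^T\|\le32/T$. In that case $f(\bar x^T)\le\phi$ by quasi-convexity. So $\hat x^T\in X$ and $f(\hat x^T)\le\phi+(32/T)^\nu$.

1) We show that the run is successful if $\phi\ge f^*+(2/T)^\nu$. Take $u$ and $\tilde x$ from \eqref{comparator}. At a non-productive step, $f(\tilde x+p(x)/T)\le\phi<f(x)$, and hence $\ip{p(x)}{x-\tilde x}\ge1/T$. By \eqref{step}, such a step decreases $\frac12\|x-\tilde x\|^2$ by at least $1/(2T^2)$. Summing \eqref{step} over all steps and using \eqref{price}, we have at the end of stage $t$
\[
\frac J{2T^2}+t\|\hat x^t-\bar x^t\|+\frac18\|c^t\|^2\le17+\frac1{22T}\sum_{\tau=0}^{t-1}(1+\|c^\tau\|)^2 .
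\]
As before, induction shows that $\|c^t\|\le16$ and that the right-hand side is at most $32$. In an unfinished stage each productive step has $\ip{s^k}{|x^k|-u}\ge-\|s^k\|\ge-17$, and there are at most $N$ such steps. Thus $J/(2T^2)\le32+17$ at every moment. So the run is not aborted, and the inequality for $t=T$ shows that it is successful.

2) Apply bisection in $\phi$, starting from the interval $[f(0)-1,f(0)]$, which contains $f^*$. Move the upper end after a successful run and the lower end otherwise. The lower end always stays at most $f^*+(2/T)^\nu$. For the upper end $\phi$ we always know a point of $X$ with $f\le\phi+(32/T)^\nu$; initially this is the origin. After $\lceil\log_2T\rceil$ runs the interval has length at most $1/T$. The error is then at most $(2/T)^\nu+1/T+(32/T)^\nu\le3(32/T)^\nu$.
\end{proof}

\begin{remark}
In terms of the accuracy, this is $\widetilde O(\varepsilon^{-2/\nu})$ calls to the objective. The estimate $O(\varepsilon^{-2})$ in Remark 4.1 of \cite{Source} relies on Lipschitz continuity near $x_*$, which is not assumed here.
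\end{remark}

\section{Optimality of the Estimates}

In high dimension, a deterministic method needs $\Omega(M_f^2R^2/\varepsilon^2)$ subgradients of $f$ even when there are no functional constraints \cite{NY}. The next theorem concerns the calls to the constraint. We write $\delta=\varepsilon/(M_fR)$.

\begin{theorem}\label{th_low}
There is an absolute constant $C$ with the following property. Let $0<\delta\le1/C$, $q\ge2$ and $q\ge C\ln^2(q/\delta)$. Then there are a dimension $n$ with $\ln n\le C\ln^2(q/\delta)$, a radius $R\le\sqrt n$, a convex $1$-Lipschitz functional $f$, and a finite family of convex $q$-concave functionals $G$ with $G(0)=0$, each satisfying \eqref{scales} with $b_i=\kappa=2$, such that the following holds.

Suppose that a randomized method knows $f$ and, for every $G$ in the family, finds with probability at least $1/2$ a point $x$ with
\[
f(x)-f^*\le\delta R,\qquad G(|x|)\le2 .
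\]
Then in the worst case it evaluates the pair $G(u)$, $\nabla G(u)$, at points $u\in\R^n_+\setminus\{0\}$, at least
\[
\frac{q}{C\delta\ln^2(q/\delta)}
\]
times.
\end{theorem}

The construction and the proof are placed in the Appendix. For these instances $L=O(\ln^2(q/\delta))$, so Theorems~\ref{th_main} and~\ref{th_low} differ by a power of $\ln(q/\delta)$.

\begin{remark}
The functionals $G(|x|)$ in the construction are norms with $G(e_i)\le1$, so $M_gR\le n$. Fix $\delta$ and let $q$ grow. It follows that, without a bound on $q$, no estimate polylogarithmic in $n$ and $M_gR$ is possible. Thus the assumption of $q$-concavity cannot be dropped from Theorem~\ref{th_main}.
\end{remark}

\section{Conclusion}

For convex $q$-concave packing constraints in the Euclidean setting, large subgradients cause neither a constraint violation nor a polynomial slowdown. A convex Lipschitz objective is minimized with the usual number of its own subgradients and with $\widetilde O(qM_fR/\varepsilon)$ calls to the constraints. In high dimension and for $q$ at least polylogarithmic, the latter number is optimal up to logarithmic factors.

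We have not proved a matching lower bound for smaller $q$, and we have not treated non-Euclidean prox structures. The constants and the factor $L^4$ are large, and no claim is made about practical running time.

\section{Appendix: Proof of Theorem \ref{th_low}}

\begin{proof}
The notation of this proof is independent of Section 3.

1) \emph{Parameters.} Let $H=\lfloor1/(2\delta)\rfloor-1$, and let $k$ be the least integer with $2^{k/2}\ge12H$. For small $\delta$ we have $k\le H/2$. For an integer $1\le B\le q$ put
\[
A=2B\lceil(q/\delta)^{C_0}\rceil,\qquad n=(H+1)A^k,\qquad\rho=2^{1/(4B)},
\]
where the absolute constant $C_0\ge1$ is fixed in step 5. Uniformly in $B$ we have $\log_2(5nq)\le C_1\ln^2(q/\delta)$ for an absolute constant $C_1\ge1$. Choose $B=\lfloor q/(4C_1\ln^2(q/\delta))\rfloor$. If $C$ is large enough, then $B\ge1$, and
\begin{equation}\label{rho}
\rho^q\ge5nq .
\end{equation}

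2) \emph{Random linear forms.} For each \emph{position} $p=1,\dots,H+k$, label the symbols of the alphabet $[A]=\{1,\dots,A\}$ by the numbers $1,\dots,2B$, using every label equally often. The first $k$ labelings are fixed. The others are independent and uniformly random. A symbol is \emph{good} at a position if its label there exceeds $B$.

Write $x=(x_0,\dots,x_H)$, where each block $x_t$ is indexed by the words in $[A]^k$. The letters of a word in block $t$ are read at positions $t+1,\dots,t+k$. Let $S_t$ be the set of words all of whose letters are good. Its size is $S=(A/2)^k$.

The other words are divided into cells $\mathcal C_{t,j}$, $1\le j\le kB$. For $j=(r-1)B+i$ with $1\le i\le B$, the cell consists of the words whose first $r-1$ letters are good and whose $r$-th letter has label $i$. Its size is $2^{-r}A^k/B$. Put also $\mathcal C_{t,0}=[A]^k$, and define
\[
\ell_{t,j}(u)=\frac{2^k\rho^{-2j}}{|\mathcal C_{t,j}|}\sum_{\sigma\in\mathcal C_{t,j}}u_t(\sigma),\qquad0\le t\le H,\quad0\le j\le kB .
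\]
Let $\mathcal L$ consist of these forms and of the $n$ coordinate forms. Each coordinate occurs in at most three forms. Its coefficients lie in $[0,1]$, because $A\ge4B$.

3) \emph{The constraint.} Let $\varphi(\tau)=0$ for $\tau\le1$, and $\varphi(\tau)=(\tau^q-1)/q-(\tau-1)$ for $\tau>1$. Put
\[
\Phi(u)=\frac1n\sum_{i=1}^nu_i+\frac1{3n}\sum_{\ell\in\mathcal L}\varphi(\ell(u)),\qquad u\in\R^n_+ .
\]
Define $G(0)=0$, and define $G(u)>0$ for $u\ne0$ by $\Phi(u/G(u))=1$. This is the gauge of the convex set $\{\Phi\le1\}$, so it is convex. It is continuously differentiable away from the origin.

We check that $G$ is $q$-concave. The function $\varphi(\tau)+\tau$ has derivative $\max\{1,\tau^{q-1}\}$, so it is an increasing concave function of $\tau^q$. By Lemma~\ref{lem_class} each $\ell^q$ is $q$-concave, and hence so is $\varphi(\ell)+\ell$. The linear form $\Phi-\frac1{3n}\sum_\ell(\varphi(\ell)+\ell)$ has non-negative coefficients. So $\Phi$ is $q$-concave, and the set
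\[
\{v:G(v^{1/q})^q\ge1\}=\{v:\Phi(v^{1/q})\ge1\}
\]
is convex. The function $G(v^{1/q})^q$ is homogeneous of degree one and positive for $v\ne0$. It is therefore concave, and so is its $q$-th root.

Let $\Lambda(u)=\max_{\ell\in\mathcal L}\ell(u)$. If $\Lambda(u)\le1$, then $\Phi(u)\le1$. By \eqref{rho}, $\varphi(\rho)\ge3n$. Consequently
\begin{equation}\label{sandwich}
\Lambda(u)/\rho\le G(u)\le\Lambda(u).
\end{equation}
In particular $G(e_i)\le1$, and $G(|x|)\le1$ implies $|x_i|\le\rho\le2$.

We shall use the following locality property. If we delete from $\Phi$ the terms of some forms with $\ell(u)<\Lambda(u)/\rho$, then the gauge does not change near $u$. Indeed, by \eqref{sandwich} the deleted terms vanish at $u'/G(u')$ for all $u'$ near $u$.

4) \emph{The objective.} Let $Y$ be the set of all $y\ge0$ such that $y_0$ is the indicator of $S_0$ and
\[
\sum_{i\in[A]}y_{t-1}(i,\sigma)=\sum_{i\in[A]}y_t(\sigma,i)\qquad\forall\sigma\in[A]^{k-1},\quad t=1,\dots,H .
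\]
The convex set $Y$ is not random. Let $f(x)$ be the distance from $x$ to $Y$, and let $R=\sqrt{(H+1)S}$. The point $x_*$ whose blocks are the indicators of the sets $S_t$ belongs to $Y$. It has $\|x_*\|=R$ and $G(x_*)\le\Lambda(x_*)=1$. Hence $f^*=0$. Also, \eqref{scales} holds with $b_i=\kappa=2$.

Suppose that $f(x)\le\delta R$ and $G(|x|)\le2$, so that $\Lambda(|x|)\le3$. We claim that
\begin{equation}\label{mass}
|x_H|(S_H)\ge\tfrac1{12}\,|x_H|\big([A]^k\big)>0,
\end{equation}
where $v(E)$ denotes the sum of the coordinates of $v$ over $E$.

Take $y\in Y$ with $\|y-x\|\le\delta R$. Let $D_t$ be the set of words in block $t$ in which only the last letter is not good. It is a union of cells, and $|D_t|=S$. Summing the equations of $Y$ over the $\sigma$ with all letters good gives $y_t(S_t)+y_t(D_t)\ge y_{t-1}(S_{t-1})$. Thus $y_H(S_H)+\sum_{t=1}^Hy_t(D_t)\ge S$. This sum involves $R^2$ coordinates. By the Cauchy--Schwarz inequality,
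\[
|x_H|(S_H)+\sum_{t=1}^H|x_t|(D_t)\ge S-\delta R^2\ge S/2 .
\]
Since $2^k\rho^{-2j}\ge2^{k/2}\ge12H$, we have $|x_t|(D_t)\le S/(4H)$. So $|x_H|(S_H)\ge S/4$. On the other hand, $\ell_{H,0}(|x|)\le3$ means that $|x_H|([A]^k)\le3S$. This proves \eqref{mass}.

5) \emph{What one call reveals.} For $1\le i\le B$, give the number $(p-1)B+i$ to the set of symbols with label $i$ at position $p$. Let $\mathcal F_s$ be the $\sigma$-algebra generated by the sets with numbers at most $s$. For $j\ge1$, call $tB+j$ the \emph{rank} of $\ell_{t,j}$. All other forms have rank zero. A form of rank at most $s$ is $\mathcal F_s$-measurable.

Let $u\ge0$ be $\mathcal F_s$-measurable with $\max_iu_i=1$. Let $\mu_t$ be the average of $u_t$ over the words that lie in no cell $\mathcal C_{t,j}$ with $j\ge1$ and $tB+j\le s$. Given $\mathcal F_s$, all these words are equally likely to belong to a given later cell, and the size of that cell is fixed. Hence
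\[
\mathbb E\big[\ell_{t,j}(u)\mid\mathcal F_s\big]=2^k\rho^{-2j}\mu_t\qquad\text{if } j\ge1,\ tB+j>s .
\]
Exchanging the labels of two symbols at one position affects at most $2A^{k-1}$ words of a block. So it changes $\ell_{t,j}(u)$ by at most $2\cdot4^kB/A$. Expose the at most $kA$ unknown labels relevant to block $t$ one at a time. The conditional distributions for two values of the next label can be coupled by one exchange, so the increments of the Doob martingale obey the same bound. By Azuma's inequality,
\begin{equation}\label{conc}
\big|\ell_{t,j}(u)-2^k\rho^{-2j}\mu_t\big|\le\frac1{20B}
\end{equation}
fails with probability at most $2\exp\big(-A/(3200\,k\,16^kB^4)\big)$. We have $2^k=O(\delta^{-2})$ and $B\le q$. So we can fix $C_0$ such that, with probability at least $1-1/(6HB)$, inequality \eqref{conc} holds for all forms of rank greater than $s$.

Assume this event, and take a form $\ell_{t,j}$ of rank greater than $s+1$. Put $j'=\max\{0,s+1-tB\}<j$. Inequality \eqref{conc} also holds for $\ell_{t,j'}$: either this form has rank $s+1$, or $j'=0$ and $\ell_{t,0}(u)=2^k\mu_t$. Since $\Lambda(u)\ge1$,
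\[
\ell_{t,j}(u)\le\rho^{-2}\ell_{t,j'}(u)+\frac1{10B}\le\Big(\rho^{-2}+\frac1{10B}\Big)\Lambda(u)<\frac{\Lambda(u)}\rho .
\]
The last inequality holds because $\rho^{-1}-\rho^{-2}\ge\ln2/(4\sqrt2B)>1/(10B)$. By locality, $G$ coincides near $u$ with the gauge $G^{(s+1)}$ built from the forms of rank at most $s+1$. By homogeneity, the same is true at every positive multiple of $u$.

6) \emph{End of the proof.} Consider a method that makes at most $(H-k)B$ calls, and fix its random choices. Run it with the $i$-th call answered by $G^{(kB+i)}$ in place of $G$. In this run the $i$-th query is $\mathcal F_{kB+i-1}$-measurable. By step 5, with probability at least $5/6$ all answers agree with those of $G$, and then this run is the true one.

The output of the modified run is $\mathcal F_{HB}$-measurable. So it is independent of $S_H$, which contains each word with probability $2^{-k}$. By Markov's inequality, this output satisfies \eqref{mass} with probability at most $12\cdot2^{-k}\le1/12$.

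By step 4, the true run succeeds with probability at most $1/6+1/12<1/2$. Averaging over the random choices of the method, we find a $G$ in the family for which its success probability is below $1/2$. Therefore more than $(H-k)B\ge HB/2$ calls are necessary. By the choice of $H$ and $B$, this is the stated bound.
\end{proof}

\end{document}
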